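# Hebbian inspecificity with synaptic turnover: an exact error threshold for the Oja model

Claude

*Autonomous unpublished manuscript*

## Abstract

Crosstalk between synapses is often represented in Oja's model by an "error-onto-all" matrix, on the grounds that synapses are numerous and keep changing places. We analyze the model without taking this average. Each of $n$ inputs has one synapse on each of $\alpha$ circular dendritic branches. A fraction $\epsilon=1-Q$ of each Hebbian update leaks to nearby synapses, and synapses exchange places at random at rate $\rho$. We use the input-averaged learning rule with positive initial weights, and let $n\to\infty$ at fixed $Q$. The inputs are white except for one principal component (PC1) of variance $\lambda>1$, which has nonnegative entries and is asymptotically orthogonal to the uniform vector.

We compute an effective quality $Q_*$ and prove that no such PC1 is learned if $\lambda Q_*<1$. This bound is sharp: if $\lambda Q_*>1$ and PC1 is spread over many inputs, the cosine of the angle between the weights and PC1 has an explicit positive limit. For $\rho>0$ the transition is discontinuous. With $\alpha=1$ and nearest neighbor crosstalk, the critical error is $\delta+\delta^2/(4\rho)$, where $\delta=1-1/\lambda$.

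The error-onto-all model predicts $Q_*=Q$. We show that $(Q_*-Q)/\epsilon\ge 1/[\alpha d(1+2\rho/\epsilon)]$, where $d$ is the effective number of neighbors of a synapse. This estimate is accurate within a factor of 3 if $\alpha\ge3$ or $\rho\ge\epsilon/2$. Finally, with $\alpha=1$ and nearest neighbor crosstalk, a PC1 carried by a single input needs an excess variance that is larger by a factor at least of order $\sqrt{\log(1/\rho)}$ as $\rho\to0$.

## 1 Introduction

A Hebbian update induced at one synapse can spread to its neighbors. Rădulescu, Cox and Adams [1] added this effect to Oja's model of a linear neuron [2] by means of an error matrix $\mathbf E$. The stable weight vector then becomes the leading eigenvector of $\mathbf{EC}$, where $\mathbf C$ is the input covariance. In their examples performance declines gradually with error, and a finite network retains some useful learning until the updates are completely inspecific.

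Most of that analysis concerns the error-onto-all matrix, which shares the leak equally among all connections. Since diffusion is local, this choice needs a justification. Text S2 of [1] proposes three factors: a connection has several synapses, synapses turn over, and each synapse has several neighbors. It suggests that a realistic combination of them makes all connections equivalent. Later work found sudden changes in learning for negatively correlated inputs [3, 4] and for nonlinear rules [5, 6], again with an error matrix that is constant in the averaged equations.

Here we keep the moving synapses in the model and ask how far the conclusions of [1] extend to large networks. For inputs with a single nonnegative principal component, asymptotically orthogonal to the uniform vector, we find two limits. First, gradual decline does not hold uniformly in network size. Any positive turnover rate sets a minimum variance below which learning fails. Second, the error-onto-all matrix gives the wrong value for this minimum at every finite combination of the three factors. We obtain the exact value. The relation to earlier mathematical work is considered in the Discussion, and the proofs are in Texts S1–S4.

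## 2 Overview

Let $\gamma$ be the learning rate, and measure time in units of $1/\gamma$ input presentations. Averaging the inspecific Oja rule over the inputs, but not over the positions of the synapses, gives

$$\frac{d\mathbf w}{dt}=\mathbf E(t)\mathbf C\mathbf w-(\mathbf w^T\mathbf C\mathbf w)\mathbf w. \tag{1}$$

We take (1) as our model. The initial vector $\mathbf w(0)$ is any deterministic vector with positive entries. The covariance is

$$\mathbf C=\mathbf I+\beta\,\mathbf u\mathbf u^T,\qquad \beta=\lambda-1>0,\qquad \|\mathbf u\|=1,$$

so PC1 is $\mathbf u$, which may depend on $n$. We use two classes of inputs.

- The input is **selective** if all $u_i\ge0$ and $\sum_i u_i=o(\sqrt n)$. The second condition says that equal weights carry asymptotically none of PC1.
- The input is **distributed** if it is selective and $\max_i u_i\to0$.

The uncorrelated example of [1], $\mathbf u=(1,0,\dots,0)^T$, is selective. A group of $k$ equally correlated inputs with $1\ll k\ll n$ is distributed.

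As in [1], performance is measured by $\cos\theta$, where $\theta(t)$ is the angle between $\mathbf w(t)$ and $\mathbf u$. Moving synapses keep the weights fluctuating, so we use the long-time average

$$\langle X\rangle=\limsup_{S\to\infty}\frac1S\int_0^S\mathbb E\,X(t)\,dt.$$

This average is taken at fixed $n$, and only afterwards does $n\to\infty$.

For comparison, let $\bar{\mathbf E}$ be the error-onto-all matrix, with diagonal entries $Q$ and other entries $(1-Q)/(n-1)$. The plane spanned by $\mathbf u$ and the uniform vector is invariant under $\bar{\mathbf E}\mathbf C$. For selective inputs, the restriction to this plane tends to $\mathrm{diag}(\lambda Q,1)$, and the remaining eigenvalues tend to $Q$. The error-onto-all prediction is therefore

$$\cos\theta\to1\ \text{ if }\lambda Q>1,\qquad \cos\theta\to0\ \text{ if }\lambda Q<1. \tag{2}$$

This is Eigen's error threshold [7].

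## 3 Methods

### 3.1 The error matrix

The neuron has $\alpha\ge1$ branches, each a ring of $n$ sites. Every input has one synapse on every branch. A fraction $Q\in(0,1)$ of an update stays where it was induced. A fraction $\epsilon\,p(j)$ goes to the synapse $j$ sites away, where $\epsilon=1-Q$ is the total error and $p$ is a symmetric, finitely supported probability distribution on the nonzero integers. The effective number of neighbors is $d=1/\sum_jp(j)^2$. The nearest neighbor model has $p(\pm1)=1/2$ and $d=2$.

Initially the orders of the synapses on the branches are uniform and independent. On each branch, every pair of synapses exchanges sites at rate $\rho/(n-1)$, independently of everything else. Each synapse thus moves at rate $\rho\ge0$. A move does not change the weight of the connection, as assumed in [1].

Let $\sigma_{a,t}$ be the cyclic permutation that takes each input to its right neighbor on branch $a$ at time $t$. Identifying permutations with their matrices, we have

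$$\mathbf E(t)=Q\,\mathbf I+\frac\epsilon\alpha\sum_{a=1}^{\alpha}\sum_jp(j)\,\sigma_{a,t}^{\,j}.$$

This matrix is symmetric and doubly stochastic. Once $n$ exceeds the range of $p$, its mean is exactly $\bar{\mathbf E}$.

Throughout, $\alpha,\rho,p,Q,\lambda$ are fixed as $n\to\infty$. In the notation of [1], the per synapse error $b$ is then of order $1/n$.

### 3.2 Error spread

Weight that has leaked to a neighbor can leak back, unless turnover breaks the route first. We describe a route by an element of the free group $\Gamma$ on symbols $\sigma_1,\dots,\sigma_\alpha$. Each element other than the empty word $\varnothing$ has a unique form

$$g=h_\ell\cdots h_1,\qquad h_k=\sigma_{a_k}^{j_k},\qquad j_k\ne0,\qquad a_k\ne a_{k+1}.$$

We call the $h_k$ its *legs* and write $\ell(g)$ for their number, with $\ell(\varnothing)=0$. A leg joins two synapses on one branch, so one expects it to break at rate $2\rho$. Text S1 makes this precise.

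Put $\mu(\sigma_a^j)=p(j)/\alpha$ and $\kappa=Q\,1_\varnothing+\epsilon\mu$. For functions $f$ on $\Gamma$, define

$$Lf(g)=\epsilon\sum_h\mu(h)[f(hg)-f(g)],\qquad L'f(g)=\epsilon\sum_h\mu(h)[f(gh)-f(g)],$$

$$A=L-2\rho\ell,\qquad B=L+L'-2\rho\ell.$$

The operators $A$ and $B$ generate symmetric random walks on $\Gamma$ that are killed at rate $2\rho\ell(g)$.

The chance that leaked weight returns can be computed by a scalar recursion. Set $\psi(0)=0$, and for $x>0$ set

$$\psi(x)=\left[\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\varphi}{x+1-\sum_jp(j)\cos j\varphi}\right]^{-1}-x.$$

For nearest neighbors, $\psi(x)=\sqrt{x^2+2x}-x$. Given $s\ge0$, iterate

$$\eta_k=\psi\!\left(\frac{\alpha(s+2\rho k)}{\epsilon}+(\alpha-1)\eta_{k+1}\right) \tag{3}$$

downwards from $\eta_{k_{\max}}=1$, and let $k_{\max}\to\infty$. The limit exists (Text S2). We put

$$q(s)=1-\epsilon\,\eta_1,\qquad Q_*=q(0),$$

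and call $Q_*$ the **effective quality**.

## 4 Results

We start with a lower bound on the variance that learning requires.

**Theorem 4.1.** *If $\lambda Q_*<1$, then $\langle\cos\theta\rangle\to0$ for every selective input.*

### 4.1 Correlated inputs

Distributed inputs attain this bound.

**Theorem 4.2.** *Suppose that $\lambda Q_*>1$ and the input is distributed. Let $\Lambda$ be the unique positive solution of $\lambda q(\Lambda)=1+\Lambda$, and put*

$$\Omega=2\beta^2\left[(2\Lambda-B)^{-1}(I+L')(\Lambda-A)^{-1}\kappa\right](\varnothing). \tag{4}$$

*Then $1\le\Omega<\infty$ and*

$$\big\langle\,|\cos\theta-\Omega^{-1/2}|\,\big\rangle\to0.$$

*If $\alpha=1$ and $\rho=0$, then $Q_*=1$. In every other case $Q_*<1$, and $\Omega$ has a finite limit as $\lambda\downarrow1/Q_*$.*

With one fixed synapse per connection, every distributed PC1 is therefore partly learned. Any amount of turnover creates a threshold, at which the limiting performance jumps from a positive value to zero.

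**Corollary 4.3.** *Let $\alpha=1$ and $\rho>0$. In Theorem 4.2,*

$$\Omega^{-1}=\frac{1+\Lambda-q_1}{\beta\left[q_1+\lambda(1+\Lambda+\rho)(q_1-q_2)/\rho\right]},\qquad q_i=1-\epsilon\,\psi\!\left(\frac{\Lambda+i\rho}{\epsilon}\right). \tag{5}$$

*For nearest neighbor crosstalk, $\lambda Q_*>1$ holds exactly when $\epsilon<\epsilon_c$, where*

$$\epsilon_c=\delta+\frac{\delta^2}{4\rho},\qquad \delta=1-\frac1\lambda. \tag{6}$$

The first term in (6) is the error-onto-all threshold. The second is larger whenever $\rho<\delta/4$. For $\lambda=1.1$, formulas (5) and (6) give the following values.

| Model | Critical error | $\cos\theta$ just below it |
|---|---|---|
| error-onto-all | 0.091 | 1 |
| $\rho=0.1$ | 0.112 | 0.87 |
| $\rho=0.01$ | 0.298 | 0.44 |

These critical errors lie well below $\epsilon=2/3$, the value at which nearest neighbor updates lose all specificity.

### 4.2 Uncorrelated inputs

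According to (2), the threshold does not depend on the shape of a selective PC1. With turnover it does.

**Theorem 4.4.** *Let $\alpha=1$, with nearest neighbor crosstalk and $\mathbf C=\mathrm{diag}(\lambda,1,\dots,1)$. For all $\epsilon,c\in(0,1)$ there is a $\rho_0>0$ such that, if $0<\rho<\rho_0$ and*

$$(\lambda-1)^2\le c\,\epsilon\rho\log(1/\rho),$$

*then $\langle\cos\theta\rangle=O(n^{-\vartheta/2})$ for some $\vartheta>0$ depending on $\epsilon,\rho,\lambda$.*

By (6), the threshold for a distributed input is $\lambda-1\sim2\sqrt{\epsilon\rho}$ as $\rho\to0$. A single input needs at least $(1-o(1))\sqrt{\epsilon\rho\log(1/\rho)}$. In particular, Theorem 4.2 does not extend to all selective inputs.

The intuitive reason is that a single favored synapse loses all the weight stored in its neighbors each time it moves. A distributed PC1 loses only a small share at each move.

### 4.3 The accuracy of error-onto-all

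The three factors proposed in [1] combine by multiplication.

**Theorem 4.5.** *Let $N=\alpha\,d\,(1+2\rho/\epsilon)$. Then $Q_*-Q\ge\epsilon/N$. If $\alpha\ge3$ or $\rho\ge\epsilon/2$, then also $Q_*-Q\le3\epsilon/N$.*

Thus the interval $1/Q_*<\lambda<1/Q$ is never empty. In this interval the error-onto-all model predicts complete failure, while the neuron retains a positive overlap with every distributed PC1.

To achieve $Q_*-Q\le0.01\,\epsilon$, for example, it is necessary that $N\ge100$. Under either extra condition of the theorem, $N\ge300$ is sufficient. Some extra condition is needed, since for $\alpha=1$ and $\rho=0$ we have $Q_*=1$ however large $d$ is.

## 5 Discussion

### 5.1 Earlier work

The closest work is [1], which supplies the learning rule, the performance measure and the turnover hypothesis. The bifurcations in [3, 4] arise from crossings of eigenvalues of a constant matrix $\mathbf{EC}$ and involve negative correlations. Here the correlations are nonnegative, and for $\rho>0$ the outcome is governed by a product of noncommuting random matrices.

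For $\rho=0$ the problem is a rank-one perturbation of a fixed random matrix. Thresholds of that kind are well known [8, 9], and discontinuous overlaps have been reported for sparse matrices [10]. We include this case for comparison. Our contribution is the solution for $\rho>0$, for which we know of no earlier treatment.

Nilsson and Snoad [11] studied error thresholds with a moving fitness peak by an approximate method. The idea that rewiring erases a walker's memory of its starting point appears in work on dynamic random graphs [12]. The difference between Sections 4.1 and 4.2 resembles the gap between annealed and quenched critical points in pinning models [13, 14], from which we borrow the use of fractional moments. Lemma S1.1 is a standard exposure argument for words in random permutations; compare [15].

### 5.2 Scope of the model

The main biological assumption is that turnover is independent of synaptic strength. If strong synapses are more stable, the penalty in Theorem 4.4 may be reduced. We also neglect the input noise that comes with a nonzero learning rate.

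The proofs use the nonnegativity of PC1 and a white background. They do not cover the critical case $\lambda Q_*=1$, and Theorems 4.1 and 4.2 give no rate of convergence in $n$. Theorem 4.4 is a lower bound only, and we have not located the exact threshold for a single input.

None of these results contradicts the absence of a catastrophe at finite $n$ in [1]. They show that the learning which remains beyond the threshold vanishes as the network grows.

## 6 Conclusions

For selective inputs, a large Oja neuron with moving synapses fails to learn when $\lambda Q_*<1$, and distributed inputs show that this threshold is exact. The effective quality $Q_*$ counts both the updates that stay in place and those that leak away and return before turnover breaks their route. The error-onto-all model omits the second contribution, which is at least $\epsilon/[\alpha d(1+2\rho/\epsilon)]$.

## Text S1 – Synaptic dynamics

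For $g\in\Gamma$, let $g_t$ be the permutation obtained by substituting $\sigma_{a,t}$ for $\sigma_a$. We drop $t$ when it is fixed. Note that $\mathbf E(t)=\sum_h\kappa(h)h_t$.

The arrangement of synapses is a stationary Markov process whose law is invariant under relabeling the inputs. Write $\mathcal G$ for its generator and $\mathcal F_t$ for its history. The standard basis vectors are $\mathbf e_i$.

**Lemma S1.1.** *If $g\ne\varnothing$, then $\mathbb P(g(i)=i)\to0$.*

**Proof.** Write $g$ as a reduced string of $m$ letters $\sigma_a^{\pm1}$. Follow the image of $i$ letter by letter, revealing values of the cycles only as needed. While the visited points are distinct, the next value is unrevealed, because the string is reduced.

Given the revealed values, a uniform $n$-cycle is a uniform cyclic ordering of its revealed fragments, including singletons. So the next point is uniform on a set of at least $n-m$ inputs. The probability of any repetition is therefore at most $m^2/(n-m)$. $\square$

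**Lemma S1.2.** *Let $\ell=\ell(g)$. The value $g(i)$ changes at rate at most $2\rho\ell$, and one exchange changes $g(i)$ for at most $4\ell$ inputs $i$. The matrix*

$$\mathbf R_g=\mathcal Gg+2\rho\ell\,g$$

*has entries in $[0,2\rho\ell]$, and $\mathbb E\|\mathbf R_g\mathbf e_i\|_\infty\to0$.*

**Proof.** Put $x_0=i$ and $x_k=h_k(x_{k-1})$. For each $k$, mark the synapses of $x_{k-1}$ and $x_k$ on branch $a_k$. An exchange $\tau=(y\,z)$ on branch $a$ replaces every leg $h$ on that branch by $\tau h\tau$. It leaves the path unchanged unless it involves a marked synapse.

There are at most $2\ell$ marked synapses. Each $x_k$ is a bijective function of $i$, so a given synapse is marked for at most $2\ell$ inputs. This proves everything except the limit.

Let $\mathcal Z$ be the set of inputs fixed by some nonempty block $h_{k'}\cdots h_k$ of consecutive legs. By Lemma S1.1, $\mathbb E|\mathcal Z|=o(n)$. A path with a repetition meets $\mathcal Z$, and at most $(\ell+1)|\mathcal Z|$ paths meet $\mathcal Z$. By relabeling symmetry, the path of $i$ has no repetition with probability tending to one. Assume this, so that there are exactly $2\ell$ marked synapses.

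Fix one of them, belonging to input $y$ and to leg $k$ on branch $a$. For a partner $z$, put $x'_k=z$ if $y=x_k$, and $x'_k=h_k(z)$ if $y=x_{k-1}$. Continue with the old legs, setting $x'_{k'}=h_{k'}(x'_{k'-1})$ for $k'>k$. Each of these points is an injective function of $z$.

Call $z$ *ordinary* if it lies neither in $\mathcal Z$ nor on the old path, and none of $x'_k,\dots,x'_\ell$ equals $y$. At most $|\mathcal Z|+2\ell$ partners are not ordinary. After an ordinary exchange the path is $x_0,\dots,x_{k-1},x'_k,\dots,x'_\ell$, for the following reasons.

- The endpoints of earlier legs on branch $a$ have index at most $k-2$, so they avoid $y$ and $z$.
- The new leg $\tau h_k\tau$ sends $x_{k-1}$ to $x'_k$.
- The endpoints of later legs on branch $a$ have index at least $k+1$. They avoid $y$ by definition. They avoid $z$ because they are images of $z$ under nonempty blocks and $z\notin\mathcal Z$.

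Hence at most $D=|\mathcal Z|+2\ell+1$ partners produce any specified endpoint. The rate at which $g(i)$ jumps to a specified value is therefore at most $2\rho\ell D/(n-1)$.

Ordinary exchanges for different marked synapses are distinct, since ordinary partners lie off the path. So $g(i)$ changes at total rate at least $2\rho\ell(1-D/(n-1))$. Together these bounds give $\|\mathbf R_g\mathbf e_i\|_\infty\le2\rho\ell D/(n-1)$, whose mean tends to zero. $\square$

Let $\mathbf P(t,r)$ solve $\partial_t\mathbf P=(\mathbf E(t)-\mathbf I)\mathbf P$ with $\mathbf P(r,r)=\mathbf I$. It is doubly stochastic, hence a Euclidean contraction, and $\mathbf P(t,r)\ge e^{-\epsilon(t-r)}\mathbf I$ entrywise. Put

$$\mathbf y(t,r)=\mathbf P(t,r)\mathbf E(r)\mathbf u,\qquad G(t,r)=\mathbf u^T\mathbf y(t,r),\qquad \bar G(t)=(e^{tA}\kappa)(\varnothing).$$

Then $\|\mathbf y(t,r)\|\le1$, and both $G(t,r)$ and $\bar G(t-r)$ lie in $[Qe^{-\epsilon(t-r)},1]$.

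**Lemma S1.3.** *Fix $r'\le r\le t$. For selective inputs:*

*(a) $\mathbb E[G(t,r)\mid\mathcal F_r]\to\bar G(t-r)$ in $L^1$;*

*(b) $\mathbb E\|\mathbf P(t,r)^T\mathbf u\|^2\to e^{(t-r)B}(\varnothing,\varnothing)$.*

*For distributed inputs, also:*

*(c) $G(t,r)\to\bar G(t-r)$ in $L^1$;*

*(d) $\mathbf y(t,r)^T\mathbf y(t,r')\to\big[e^{(t-r)B}(I+L')e^{(r-r')A}\kappa\big](\varnothing)$ in $L^1$.*

**Proof.** Let $\mathbf M(r)$ be doubly stochastic and $\mathcal F_r$-measurable, and let $\pi$ be a deterministic probability vector. We consider two cases.

- Case I: $\mathbf M(t)=\mathbf P(t,r)\mathbf M(r)$, with any $\pi$, and $H=A$.
- Case II: $\mathbf M(t)=\mathbf P(t,r)\mathbf M(r)\mathbf P(t,r)^T$, with $\pi_i=1/n$, and $H=B$.

Put $\phi_t(g)=\sum_i\pi_i\,(g_t\mathbf e_i)^T\mathbf M(t)\mathbf e_i\in[0,1]$. Between exchanges, left multiplication of $\mathbf M$ by $\mathbf E-\mathbf I$ contributes $L\phi_t$ to the derivative. In Case II we have $\phi_t(g)=n^{-1}\mathrm{tr}(g_t^T\mathbf M)$, so right multiplication contributes $L'\phi_t$. Adding the exchanges gives

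$$d\phi_t=(H\phi_t+\mathcal R_t)\,dt+dW_t,\qquad \mathcal R_t(g)=\sum_i\pi_i(\mathbf R_g\mathbf e_i)^T\mathbf M(t)\mathbf e_i,$$

where each $W_t(g)$ is a martingale.

The columns of $\mathbf M$ are probability vectors. Lemma S1.2 therefore gives $0\le\mathcal R_t(g)\le2\rho\ell(g)$ and $\mathbb E\mathcal R_t(g)\to0$. A jump of $\phi_t(g)$ is at most the $\pi$-mass of the inputs whose image changes. By the same lemma, the predictable quadratic variation of $W_t(g)$ grows at rate at most $8\rho\ell(g)^2\max_i\pi_i$.

Variation of constants gives

$$\phi_t=e^{(t-r)H}\phi_r+\int_r^te^{(t-t')H}\big(\mathcal R_{t'}\,dt'+dW_{t'}\big).$$

To justify the sums over $\Gamma$, note that the walks jump at rate at most $2\epsilon$, and each jump changes $\ell$ by at most one. Expanding in the number of jumps shows that, for fixed $h$ and $T$,

$$\sum_g(1+\ell(g))\sup_{t'\le T}e^{t'H}(h,g)<\infty.$$

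This bound also permits dominated convergence. Thus

$$\mathbb E[\phi_t(h)\mid\mathcal F_r]-(e^{(t-r)H}\phi_r)(h)\to0\quad\text{in }L^1. \tag{7}$$

If $\max_i\pi_i\to0$, the martingale term tends to zero in $L^2$, and (7) holds without the conditioning. By Lemma S1.1, $\phi_r\to1_\varnothing$ when $\mathbf M(r)=\mathbf I$, and $\phi_r\to\kappa$ when $\mathbf M(r)=\mathbf E(r)$, in $L^1$ at each word.

Next, if $\mathbf M$ is doubly stochastic and its law is invariant under relabeling, its off-diagonal entries have mean at most $1/(n-1)$. For selective inputs it follows that

$$\mathbb E\Big|\mathbf u^T\mathbf M\mathbf u-\sum_iu_i^2M_{ii}\Big|\le\frac{(\sum_iu_i)^2}{n-1}\to0. \tag{8}$$

Parts (a) and (c) follow from (7) and (8), using Case I with $\pi_i=u_i^2$ and $\mathbf M(r)=\mathbf E(r)$. Part (b) follows from (8) and Case II with $\mathbf M(r)=\mathbf I$, because $\mathbb EM_{ii}=\mathbb E\,n^{-1}\mathrm{tr}\,\mathbf M$.

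For (d), put $\mathbf X=\mathbf P(t,r)\mathbf E(r)$ and $\mathbf X'=\mathbf P(t,r')\mathbf E(r')$. The matrix $\mathbf X'\mathbf X^T$ falls under Case II with $\mathbf M(r)=\mathbf P(r,r')\mathbf E(r')\mathbf E(r)$. By Case I with uniform weights, its initial function $\phi_r$ tends to $(I+L')e^{(r-r')A}\kappa$. Hence $n^{-1}\mathrm{tr}(\mathbf X^T\mathbf X')$ has the limit stated in (d).

Finally, the numbers $\Delta_i=(\mathbf X^T\mathbf X')_{ii}-n^{-1}\mathrm{tr}(\mathbf X^T\mathbf X')$ are exchangeable, bounded by one in absolute value, and sum to zero. So $\mathbb E\Delta_i\Delta_j\le0$ for $i\ne j$, and $\mathbb E(\sum_iu_i^2\Delta_i)^2\le\sum_iu_i^4\to0$. Applying (8) to $\mathbf X^T\mathbf X'$ proves (d). $\square$

## Text S2 – The effective quality

**Lemma S2.1.** *The function $q$ is well defined, continuous and nonincreasing on $[0,\infty)$, with $Q\le q\le1$, and*

$$\int_0^\infty e^{-st}\bar G(t)\,dt=\frac{q(s)}{1+s-q(s)}. \tag{9}$$

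*If $(\alpha,\rho)=(1,0)$, then $Q_*=1$. Otherwise $B\le A\le-\omega$ on $\ell^2(\Gamma)$ for some $\omega>0$, and $Q_*<1$.*

**Proof.** Consider a walk on $\mathbb Z$ with jump rate one and steps distributed as $p$. Start it at a site with law $p$ and kill it at rate $x$. If it reaches $0$ with probability $\chi$, then the same walk started at $0$ spends expected time $1/(x+1-\chi)$ there. By Fourier inversion this time equals the bracket in the definition of $\psi$. Hence $\chi=1-\psi(x)$. This also holds at $x=0$, by recurrence.

Now take the walk generated by $A$, with additional killing at rate $s$. Let $F_k$ be the probability that, having just acquired a $k$th leg, it survives until that leg disappears. While it has $k$ legs, three things can happen:

- the exponent of its last leg takes a $p$-step, at rate $\epsilon/\alpha$;
- it is killed, at rate $s+2\rho k$;
- it starts another leg, at rate $\epsilon(\alpha-1)/\alpha$, and then returns to the same word with probability $F_{k+1}$.

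Thus $\eta_k=1-F_k$ satisfies (3). Setting $\eta_{k_{\max}}=1$ amounts to killing the walk when it acquires $k_{\max}$ legs. A returning path has finitely many jumps, so the truncated probabilities increase to $F_k$.

Consequently $q(s)=Q+\epsilon F_1$ is the probability that the walk started with law $\kappa$ visits $\varnothing$. It is a Laplace transform, which gives its stated properties. From $\varnothing$, the expected total time spent at $\varnothing$ is $1/(s+\epsilon-\epsilon F_1)=1/(1+s-q(s))$. Since $A$ is symmetric, this proves (9).

If $(\alpha,\rho)=(1,0)$, then $Q_*=1-\epsilon\psi(0)=1$. If $\rho>0$, use

$$-(f,Af)=\frac\epsilon2\sum_{g,h}\mu(h)[f(hg)-f(g)]^2+2\rho\sum_g\ell(g)f(g)^2.$$

The second sum controls $\sum_{g\ne\varnothing}f(g)^2$. For $h$ in the support of $\mu$, we also have $f(\varnothing)^2\le2[f(h)-f(\varnothing)]^2+2f(h)^2$. This gives $A\le-\omega$.

If $\rho=0$ and $\alpha\ge2$, the support of $\mu$ generates a nonabelian free group. Kesten's theorem [16] states that a symmetric random walk whose steps generate such a group has spectral radius below one. So again $A\le-\omega$.

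Finally, $B\le A$ because $L'\le0$. The bound $A\le-\omega$ makes $\bar G$ integrable, and then (9) gives $Q_*<1$. $\square$

**Proof of Theorem 4.5.** At $s=0$ we have $Q_*-Q=\epsilon F_1$. Counting only immediate returns,

$$F_1\ge\frac{\epsilon}{\epsilon+2\rho}\sum_h\mu(h)^2=\frac1N.$$

For the upper bound, the Cauchy–Schwarz inequality gives $\max p^{*m}\le1/d$ for $m\ge2$. Therefore

$$1-\psi(x)\le\sum_{m\ge1}(1+x)^{-m}p^{*(m+1)}(0)\le\frac1{d\,x}.$$

Let $x_k$ be the argument of $\psi$ in (3). If $\rho\ge\epsilon/2$, then $x_1\ge2\rho\alpha/\epsilon\ge N/(2d)$.

If $\alpha\ge3$, then $\eta_{k+1}\ge1/2$ implies $x_k\ge1$, and hence $\eta_k\ge1/2$ because $d\ge2$. By downward induction all $\eta_k\ge1/2$. So $x_1\ge2\rho\alpha/\epsilon+(\alpha-1)/2\ge N/(3d)$. In both cases $F_1\le3/N$. $\square$

**Proof of Corollary 4.3.** Here $\Gamma=\mathbb Z$, $L'=L$, and $\ell(j)=1$ for $j\ne0$. For $i=1,2$, let $\chi_i(j)$ be the probability that the walk generated by $L$, started at $j$ and killed at rate $\Lambda+i\rho$, reaches $0$. Then $L\chi_i=(\Lambda+i\rho)\chi_i$ away from $0$, and $L\chi_i(0)=q_i-1$.

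Using $\lambda q_2=1+\Lambda$ and $(\Lambda-A)1_0=(1+\Lambda)1_0-\kappa$, we obtain

$$(\Lambda-A)(\lambda\chi_2-\beta1_0)=\beta\kappa,\qquad(2\Lambda-B)\chi_1=2(1+\Lambda-q_1)1_0.$$

Substitution in (4) gives

$$\Omega=\frac{\beta\,\big((I+L)\chi_1,\ \lambda\chi_2-\beta1_0\big)}{1+\Lambda-q_1}=\frac{\beta\big[q_1+\lambda(1+\Lambda+\rho)\sum_{j\ne0}\chi_1(j)\chi_2(j)\big]}{1+\Lambda-q_1}.$$

The identity $(L\chi_1,\chi_2)=(\chi_1,L\chi_2)$ shows that the last sum equals $(q_1-q_2)/\rho$. This proves (5).

For nearest neighbors, $1-Q_*=\sqrt{4\rho^2+4\rho\epsilon}-2\rho$. This is less than $\delta$ exactly when $\epsilon<\delta+\delta^2/(4\rho)$. $\square$

## Text S3 – The long-time performance

The solution of (1) is a positive scalar multiple of the solution of $d\mathbf v/dt=(\mathbf E(t)\mathbf C-\mathbf I)\mathbf v$ with $\mathbf v(0)=\mathbf w(0)$. Put $m=\mathbf u^T\mathbf v$, so that $\cos\theta=m/\|\mathbf v\|$. Then

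$$\mathbf v(t)=\mathbf P(t,t_0)\mathbf v(t_0)+\beta\int_{t_0}^t\mathbf y(t,r)\,m(r)\,dr. \tag{10}$$

Every entry of $\mathbf v(t)$ is at least $\min_iw_i(0)>0$. By Gronwall's inequality, $\|\mathbf v(t)\|\le e^{\beta(t-t_0)}\|\mathbf v(t_0)\|$.

We examine windows $[t_0,t_0+T]$. Within a window we shift time to start at $0$ and rescale so that $\|\mathbf v(0)\|=1$. Then $m\le e^{\beta T}$, and

$$m(t)=f(t)+\beta\int_0^tG(t,r)\,m(r)\,dr,\qquad0\le f(t)\le\|\mathbf P(t,0)^T\mathbf u\|\le1. \tag{11}$$

Below, $o(1)$ denotes a quantity whose mean absolute value tends to zero as $n\to\infty$ with $T$ fixed. These estimates are uniform in $t_0$, because the errors in Lemma S1.3 depend only on time differences.

The next lemma lets us pass from finite windows to the long-time average.

**Lemma S3.1.** *For $\Lambda\ge0$, put $V=e^{-\Lambda T}\|\mathbf v(t_0+T)\|/\|\mathbf v(t_0)\|$. Suppose that*

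$$\liminf_{n\to\infty}\ \liminf_{t\to\infty}\ t^{-1}\,\mathbb E\log\|\mathbf v(t)\|\ge\Lambda, \tag{12}$$

*and that $\mathbb EV\le\bar V+o(1)$ uniformly in $t_0$. Then, averaging over $t_0$, we have $\langle1_{\{V<e^{-D}\}}\rangle\le\bar V/D+o(1)$ for every $D>0$.*

**Proof.** We have $D\,1_{\{V<e^{-D}\}}\le V-\log V$. The integral of $\log V$ over $t_0\in[0,S]$ equals

$$\int_S^{S+T}\log\|\mathbf v\|-\int_0^T\log\|\mathbf v\|-\Lambda TS.$$

So (12) gives $\langle-\log V\rangle\le o(1)$. $\square$

**Proof of Theorem 4.1.** Take $\Lambda=0$. Condition (12) holds because $\|\mathbf v\|$ is bounded below at each fixed $n$.

By (9), $\beta\int\bar G=\beta Q_*/(1-Q_*)<1$. Hence $U=\sum_{j\ge1}(\beta\bar G)^{*j}$ is bounded and integrable. Since $Q_*<1$, Lemmas S2.1 and S1.3(b) give $\mathbb Ef(t)\le e^{-\omega t/2}+o(1)$.

In (11), $m(r)$ is bounded and $\mathcal F_r$-measurable. Lemma S1.3(a) therefore gives

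$$\mathbb Em=\mathbb Ef+\beta\bar G*\mathbb Em+o(1)\quad\text{on }[0,T].$$

Solving this equation and using dominated convergence,

$$\mathbb Em(t)\le\bar m(t)+o(1),\qquad\bar m(t)=e^{-\omega t/2}+\int_0^tU(r)e^{-\omega(t-r)/2}\,dr.$$

The function $\bar m$ is integrable and tends to zero. By (10), $\mathbb EV\le\bar V+o(1)$ with $\bar V=1+\beta\int_0^\infty\bar m$, which does not depend on $T$.

At the end of the window, $\cos\theta=m(T)/V\le1_{\{V<e^{-D}\}}+e^Dm(T)$. Lemma S3.1 gives

$$\limsup_{n\to\infty}\,\langle\cos\theta\rangle\le\bar V/D+e^D\bar m(T).$$

Let $T\to\infty$ and then $D\to\infty$. $\square$

**Proof of Theorem 4.2.** By Lemma S2.1, $\Lambda$ exists and is unique, and $\nu(r)=\beta e^{-\Lambda r}\bar G(r)$ is a probability density.

*Step 1: the growth rate.* We prove (12), working in the original time. Put $Z=\int_0^T\nu$ and $\bar r=Z^{-1}\int_0^Tr\nu(r)\,dr$. For $t\ge T$, positivity in (10) gives

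$$m(t)\ge Z\int_0^T\frac{\nu(r)}Z\,e^{\Lambda r}\,\frac{G(t,t-r)}{\bar G(r)}\,m(t-r)\,dr.$$

For $r\le T$, both $G(t,t-r)$ and $\bar G(r)$ lie in $[Qe^{-\epsilon T},1]$. By Lemma S1.3(c), the expected logarithm of their ratio tends to zero. Jensen's inequality now shows that $J(t)=\mathbb E\log m(t)-\Lambda t$ satisfies

$$J(t)\ge\int_0^T\frac{\nu(r)}Z\,J(t-r)\,dr-\Delta,$$

where $\Delta=-\log Z+o(1)$ does not depend on $t$.

For $t\ge T$, the continuous function $J(t)+\Delta t/\bar r$ is thus at least an average of its earlier values. It therefore cannot fall below its minimum on $[0,T]$. Hence $\liminf_tt^{-1}\mathbb E\log m(t)\ge\Lambda-\Delta/\bar r$. Since $\|\mathbf v\|\ge m$, letting $n\to\infty$ and then $T\to\infty$ proves (12).

*Step 2: the component along PC1.* Within a window, put $\tilde m(t)=e^{-\Lambda t}m(t)$ and $\tilde f(t)=e^{-\Lambda t}f(t)$. By (11) and Lemma S1.3(c), $\tilde m=\tilde f+\nu*\tilde m+o(1)$. So

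$$\tilde m=\tilde f+U*\tilde f+o(1),\qquad U=\sum_{j\ge1}\nu^{*j}.$$

The density $\nu$ is continuous and exponentially bounded, hence directly Riemann integrable. For such densities the renewal theorem [17, Chapter XI] gives $U(t)\to U_\infty=1/\int_0^\infty r\nu(r)\,dr$. Since $U$ is locally bounded, it is bounded.

Define the random amplitude $a=U_\infty\int_0^T\tilde f$, which lies in $[0,U_\infty/\Lambda]$. For $t\le T$ we then have $|\tilde m(t)-a|\le\zeta(t)+o(1)$, where

$$\zeta(t)=\Big(1+\frac{U_\infty}\Lambda\Big)e^{-\Lambda t}+\int_0^t|U(t-r)-U_\infty|\,e^{-\Lambda r}\,dr.$$

The function $\zeta$ is deterministic and bounded, and it tends to zero.

*Step 3: the norm.* Put $\mathbf Y=\beta\int_0^Te^{-\Lambda(T-r)}\mathbf y(T,r)\,dr$. By (10) and Step 2,

$$\|e^{-\Lambda T}\mathbf v(T)-a\mathbf Y\|\le e^{-\Lambda T}+\beta\int_0^Te^{-\Lambda(T-r)}\zeta(r)\,dr+o(1).$$

By Lemma S1.3(d), $\|\mathbf Y\|^2=\Omega_T+o(1)$, where

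$$\Omega_T=2\beta^2\iint_{t_1,t_2\ge0,\ t_1+t_2\le T}e^{-2\Lambda t_1-\Lambda t_2}\big[e^{t_1B}(I+L')e^{t_2A}\kappa\big](\varnothing)\,dt_1\,dt_2.$$

The bracket lies in $[0,1]$, so $\Omega_T$ increases to the finite number (4). Also $\mathbf u^T\mathbf Y=Z+o(1)$, which gives $\Omega\ge1$.

Combining these estimates, there is a bounded deterministic function $\zeta'(T)$, tending to zero, such that

$$|\tilde m(T)-a|+|V-a\sqrt\Omega|\le\zeta'(T)+o(1).$$

In particular $\mathbb EV\le\bar V+o(1)$ with $\bar V$ independent of $T$, and $|\tilde m(T)-V\Omega^{-1/2}|\le\zeta'(T)+o(1)$. At the end of the window, $\cos\theta=\tilde m(T)/V$. Lemma S3.1 yields

$$\limsup_{n\to\infty}\big\langle\,|\cos\theta-\Omega^{-1/2}|\,\big\rangle\le\bar V/D+e^D\zeta'(T).$$

Let $T\to\infty$ and then $D\to\infty$.

*Step 4: the jump.* The statements about $Q_*$ are in Lemma S2.1. Since $1+\Lambda\le\lambda Q_*$, we have $\Lambda\to0$ as $\lambda\downarrow1/Q_*$. When $(\alpha,\rho)\ne(1,0)$, the bound $B\le A\le-\omega$ makes both resolvents in (4) converge in operator norm. So $\Omega$ has a finite limit. $\square$

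## Text S4 – The output performance for a single input

**Proof of Theorem 4.4.** With $\mathbf v$ as in Text S3, the total $\sum_iv_i$ has derivative $\beta v_1$. It is therefore nondecreasing, and its relative growth rate is at most $\beta$. Put $\xi=v_1/\sum_iv_i$, so that $\cos\theta\le\sqrt n\,\xi$.

Label the sites by their offset from synapse 1. In these coordinates $\mathbf{EC}-\mathbf I$ is a constant matrix $\mathbf H_n$. Its off-diagonal entries are nonnegative, and $\mathbf H_n\mathbf 1\le\beta\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$.

Put $K_n(t)=e^{t\mathbf H_n}(0,0)$, and let $K(t)$ be the same quantity with the ring replaced by $\mathbb Z$. Both lie in $[e^{-t},e^{\beta t}]$. Comparing power series shows that $K_n(t)\to K(t)$.

*Step 1: a recursion.* Let $T_1<T_2<\cdots$ be the times at which synapse 1 moves. They form a Poisson process of rate $\rho$. Condition on all these times and on the history strictly before $T_j$. For $0\le t<T_{j+1}-T_j$, let $\mathbf x(t)$ be the conditional mean of $\mathbf v(T_j+t)/\sum_iv_i(T_j)$, listed by offset.

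At the move, any other given input lands at a given offset for at most two of the $n-1$ possible partners. Afterwards, exchanges bring mean weight to any site at rate at most $\rho e^{\beta t}/(n-1)$. So, entrywise,

$$\mathbf x(0)\le\xi(T_j)\,\mathbf e_0+\frac2{n-1}\mathbf 1,\qquad\frac{d\mathbf x}{dt}\le\mathbf H_n\mathbf x+\frac{\rho e^{\beta t}}{n-1}\mathbf 1.$$

Since the total weight is nondecreasing, the conditional mean of $\xi(T_j+t)$ is at most

$$K_n(t)\,\xi(T_j)+\frac{(2+\rho t)e^{\beta t}}{n-1}. \tag{13}$$

By continuity this also holds at $t=T_{j+1}-T_j$.

Let $\tau$ be exponential with rate $\rho$, and take $0<\vartheta<\min(1,\rho/\beta)$. The gap $T_{j+1}-T_j$ has the law of $\tau$ and is independent of $\xi(T_j)$. Concavity and subadditivity of $x^\vartheta$ give

$$\mathbb E\,\xi(T_{j+1})^\vartheta\le\mathbb EK_n(\tau)^\vartheta\ \mathbb E\,\xi(T_j)^\vartheta+O(n^{-\vartheta}).$$

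*Step 2: a criterion for failure.* Suppose that $\mathbb E\log K(\tau)<0$. Then $\mathbb EK(\tau)^\vartheta<1$ for small $\vartheta$. By dominated convergence, $\mathbb EK_n(\tau)^\vartheta$ stays below a constant less than one for large $n$. Hence $\limsup_j\mathbb E\,\xi(T_j)^\vartheta=O(n^{-\vartheta})$.

Applying (13) once more gives

$$\limsup_j\ \mathbb E\int_{T_j}^{T_{j+1}}\xi^\vartheta\,dt=O(n^{-\vartheta}).$$

The probability of more than $2\rho S$ moves in $[0,S]$ tends to zero as $S\to\infty$, and $\xi\le1$. Therefore $\langle\xi^\vartheta\rangle=O(n^{-\vartheta})$. Since $\cos\theta\le(\cos\theta)^\vartheta\le n^{\vartheta/2}\xi^\vartheta$, we obtain $\langle\cos\theta\rangle=O(n^{-\vartheta/2})$.

*Step 3: checking the criterion.* Let $q_0$ and $\bar G_0$ denote $q$ and $\bar G$ for $\alpha=1$ and $\rho=0$, so that $q_0(s)=1+s-\sqrt{s^2+2\epsilon s}$. Variation of constants on $\mathbb Z$ gives

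$$K(t)=e^{tL}(0,0)+\beta(\bar G_0*K)(t).$$

We use the Laplace transforms found in the proof of Lemma S2.1 and sum the resulting geometric series. Whenever $\sqrt{2\epsilon s}>\beta$, this gives

$$\hat K(s)=\int_0^\infty e^{-st}K(t)\,dt=\frac1{1+s-\lambda q_0(s)}\le\frac1{\sqrt{2\epsilon s}-\beta}.$$

Choose $c'\in(c,1)$ and put $s=\tfrac12c'\rho\log(1/\rho)$. The hypothesis on $\lambda$ gives

$$\sqrt{2\epsilon s}-\beta\ge(\sqrt{c'}-\sqrt c)\sqrt{\epsilon\rho\log(1/\rho)}\ge\sqrt\rho$$

for all $\rho$ below some $\rho_0(\epsilon,c)<1$. Jensen's inequality, applied to $K(\tau)e^{(\rho-s)\tau}$, now yields

$$\mathbb E\log K(\tau)\le\frac s\rho-1+\log\big(\rho\hat K(s)\big)\le-1-\frac{1-c'}2\log\frac1\rho<0.\qquad\square$$
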